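# The complexity of finding sparse solutions under a smooth, strongly convex constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-norm minimization over a sublevel set of a smooth, strongly convex function of $n$ variables with condition number $\kappa>1$. The task is to find an $s$-sparse point whose value is, up to a tolerance, as low as that of the best $k$-sparse point. For fixed $\kappa$ and $k$, a fixed integer ratio $r=s/k$ and a small fixed tolerance, we prove that the randomized oracle complexity is $n^d$ up to logarithmic factors, where

$$d=\max\left\{0,\left\lceil k\,\frac{\sqrt{\kappa r}-r}{\sqrt{\kappa r}-1}\right\rceil\right\}.$$

The lower bound holds even if every call solves a convex program over the feasible set. The matching upper bound counts oracle calls only. We also give a Frank–Wolfe type algorithm that runs in polynomial time for every fixed ratio above $\kappa$. For smaller ratios, the exponent of its running time exceeds the lower bound by at most $2\kappa^{-1/3}k+O(1)$. Unless NP = RP, no fixed ratio below $\kappa$ can be attained in polynomial time, at small tolerance, for functions given by evaluation programs. For quadratic functions, such ratios are NP-hard under the small-set expansion hypothesis.

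**Keywords:** zero-norm; concave programming; Frank–Wolfe method; oracle complexity; condition number

## 1. Introduction

We are concerned with the problem

$$\min_{x\in R^n}\|x\|_0\qquad\text{subject to}\qquad f(x)\le\alpha, \tag{1}$$

where $\|x\|_0$ counts the non-zero components of $x$, and $f$ is strongly convex with Lipschitz gradient. After scaling $f$, this means that for some $\kappa>1$ and all $x,y$,

$$\tfrac12\|y-x\|^2\le f(y)-f(x)-\nabla f(x)^{\mathrm T}(y-x)\le\tfrac{\kappa}{2}\|y-x\|^2 . \tag{2}$$

Examples include least squares with a ridge term or a matrix of full column rank, and feature selection in regularized logistic regression.

Let $f_k$ be the minimum of $f$ over the $k$-sparse vectors. For $1\le k\le s\le n$ and $0<\delta<1$, we call $x$ an *$(s,\delta)$-solution* if

$$\|x\|_0\le s,\qquad f(x)\le f_k+\delta\,(f(0)-f_k). \tag{3}$$

If (1) has optimal value $k$, such a point approximates it within the ratio $s/k$ and violates the constraint by at most $\delta(f(0)-\alpha)$.

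A common way to treat (1) is to replace the zero-norm by a concave function and apply the Frank–Wolfe (FW) method. This goes back to Mangasarian [10] for polyhedra and was extended to compact convex sets by Rinaldi [17]. The experiments in [17] show that random multistart often reaches a sparsest point, and the design of global methods is proposed there as future work. This raises a quantitative question: how many convex subproblems must be solved to guarantee a given sparsity?

Without a conditioning assumption, sparse regression is hard to solve and to approximate [5,11]. Under restricted forms of (2), greedy selection achieves $s=O(\kappa k\log(1/\delta))$ [18], and hard thresholding achieves $s=O(\kappa^2k)$ [7]. Liu and Barber [9] reach every $s>(2\kappa-1)k$ and show that this is optimal within their class of thresholding methods. Axiotis and Sviridenko [3] obtain $s=O(\kappa k)$ by adaptive regularization, and conjecture that the linear dependence on $\kappa$ cannot be improved in polynomial time. The preprint [8] excludes $s=O(\kappa^{1-\gamma}k)$ for least squares under a small-set expansion hypothesis. These results do not identify the exact threshold or the cost of going below it.

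Both are described by the function

$$\theta^*(\rho)=\frac{\sqrt{\kappa\rho}-\rho}{\sqrt{\kappa\rho}-1},\qquad\rho\ge1, \tag{4}$$

which decreases from $\theta^*(1)=1$ to $\theta^*(\kappa)=0$. We prove the following.

(i) For fixed $\kappa$, $k$, integer $r$ and small $\delta$, finding an $(rk,\delta)$-solution takes $n^d$ oracle calls up to logarithmic factors, where $d=\max\{0,\lceil k\theta^*(r)\rceil\}$.

(ii) For every $s>\kappa k$, an $(s,\delta)$-solution is found with at most $2+\frac{\kappa s}{s-\kappa k}\log\frac1\delta$ gradient evaluations. For $s\le\kappa k$, a multistart version runs in time $\binom nj\,\mathrm{poly}(n,\kappa,\log\frac1\delta)$ with $j\le k\theta^*(s/k)+2\kappa^{-1/3}k+1$.

(iii) At small tolerance, no fixed ratio below $\kappa$ is attainable with polynomially many oracle calls when $k$ is part of the input. The same threshold holds for running time if $f$ is given by an evaluation program and NP ≠ RP, or if $f$ is quadratic, the small-set expansion hypothesis holds and P ≠ NP.

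Section 2 defines the oracles. Section 3 contains the lower bound. Section 4 presents the FW type algorithm, and Section 5 the algorithm with the optimal exponent. Section 6 treats explicitly given functions. The known results that we use are stated in the appendix.

## 2. Oracles and notation

A *first-order oracle* returns $f(x)$ and $\nabla f(x)$. Our algorithms use only this oracle.

The lower bound allows a stronger *convex programming oracle*. A call specifies a non-empty closed convex set $D$, a convex function $\psi:R^n\to R$ and a level $\alpha$. The oracle returns the least-norm solution of

$$\min\{\psi(x):x\in D,\ f(x)\le\alpha\},$$

or the minimizer of $f$ over $D$ if this problem is infeasible. It also returns $f$ and $\nabla f$ at that point. Taking $D=\{x\}$ gives the first-order oracle.

When the FW methods of [17] are applied to a concave approximation of (1), each subproblem minimizes a weighted $\ell_1$ norm over the feasible set, possibly with some variables fixed to zero. This is one call. The lower bound therefore covers these methods for every concave formulation and every multistart rule.

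We put $\beta=\kappa-1$. The vector $\mathbf 1_S$ is the indicator of $S$, and $H_s(x)$ keeps $s$ components of $x$ of largest absolute value. For a random vector, $\operatorname{Var}Y=E\|Y-EY\|^2$. We use the fact that

$$\{u\in[0,1]^n:\textstyle\sum_iu_i\le s\}=\operatorname{conv}\{\mathbf 1_T:|T|\le s\}. \tag{5}$$

For $\rho\ge1$ and $0\le\theta\le1$, direct calculation gives

$$(\rho-\theta)^2-(\rho-1)(\rho-\theta^2)=\rho(1-\theta)^2, \tag{6}$$

$$\theta\ge\theta^*(\rho)\iff(\rho-\theta)^2\ge\kappa\rho(1-\theta)^2. \tag{7}$$

## 3. A lower bound on the number of convex subproblems

As in oracle bounds for submodular maximization [12], we hide a set $S$ in a symmetric instance. To preserve (2), we do so by cutting the set of dual variables with one half-space.

Let $\rho=s/k<\kappa$ and $0<\theta<\theta^*(\rho)$. Put

$$c=\frac{\beta(\rho-\theta)}{\kappa(\rho-\theta^2)}\in\Big(0,\frac\beta\kappa\Big],\qquad \delta_0=(1-\theta)^2-\frac{(\rho-\theta)^2}{\kappa\rho}. \tag{8}$$

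By (7), $\delta_0>0$. For $|S|=k$ define

$$V_0=\Big\{v\in[0,c]^n:\sum_{i=1}^nv_i\le cs\Big\},\qquad V_S=\Big\{v\in V_0:\sum_{i\in S}v_i\le c\theta k\Big\}.$$

Let $F_0$ and $F_S$ be the functions

$$x\mapsto\frac12\|x\|^2-\sum_{i=1}^nx_i+\max_{v\in V}\Big\{v^{\mathrm T}x-\frac{\|v\|^2}{2\beta}\Big\} \tag{9}$$

with $V=V_0$ and $V=V_S$, respectively. They vanish at $0$ and satisfy (2), by Proposition A1(i).

Let $v(x)$ be the maximizer in (9) for $V=V_0$. We say that $x$ *reveals* $S$ if

$$\sum_{i\in S}v_i(x)\ge c\theta k.$$

Since $v(\cdot)$ is continuous, $F_S=F_0$ in a neighbourhood of every point that does not reveal $S$.

**Proposition 1** *If $\delta\le\delta_0$, every $(s,\delta)$-solution for $F_S$ reveals $S$.*

*Proof* Let $Q(t)=(1-t)^2+t^2/\beta$. Suppose that $x$ has support $T$ with $|T|\le s$. The choice $v=c\mathbf 1_T$ gives

$$F_0(x)\ge\sum_{i\in T}\Big(\frac{x_i^2}2-(1-c)x_i-\frac{c^2}{2\beta}\Big)\ge-\frac s2Q(c). \tag{10}$$

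Now take $y=b\mathbf 1_S$ with $b=1-\theta c$. If $v\in V_S$ has average $m\le\theta c$ on $S$, the expression in braces in (9) is at most $k(bm-m^2/(2\beta))$. This increases with $m$ on $[0,\theta c]$, because $\theta c\le\beta/\kappa$ implies $\theta c\le\beta b$. Hence $F_S(y)\le-\frac k2Q(\theta c)$.

By (6) and (8),

$$Q(\theta c)-\rho Q(c)=-(\rho-1)+2c(\rho-\theta)-\frac\kappa\beta c^2(\rho-\theta^2)=\frac{\kappa\rho(1-\theta)^2-(\rho-\theta)^2}{\kappa(\rho-\theta^2)}>\delta_0 .$$

Also $Q(\theta c)\le1$, so $(1-\delta)Q(\theta c)>\rho Q(c)$. An $(s,\delta)$-solution $x$ therefore satisfies

$$F_S(x)\le-(1-\delta)\frac k2Q(\theta c)<-\frac s2Q(c)\le F_0(x),$$

and so it reveals $S$. ■

**Proposition 2** *Let $d=\lceil\theta k\rceil$ and $\delta\le\delta_0$. Suppose that, for every $f$ satisfying (2), a randomized algorithm makes at most $N$ calls to the convex programming oracle and finds an $(s,\delta)$-solution with probability at least $1/2$. Then*

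$$N+1\ge\frac{\theta k-d+1}{2}\cdot\frac{\binom nd}{\binom kd\binom sd}. \tag{11}$$

*Proof* Let $S$ be a uniformly random $k$-set and fix $x$. By (5), $v(x)/c=E\mathbf 1_T$ for a random set $T$ with $|T|\le s$, which we take independent of $S$. The function $t\mapsto(t-d+1)_+$ is convex and is at most $\binom td$ at non-negative integers. Markov's and Jensen's inequalities give

$$(\theta k-d+1)\,P(x\text{ reveals }S)\le E\binom{|S\cap T|}{d}\le\binom sd\binom kd\Big/\binom nd. \tag{12}$$

Fix the random bits of the algorithm and run it on $F_0$. Consider the at most $N$ points returned by the oracle, together with the output. Suppose that none of them reveals $S$.

Then $F_S=F_0$ near each returned point. Local minimizers of convex problems are global, and the least-norm point of a convex solution set is also characterized locally. Thus the oracle gives the same answers for $F_S$. This includes the infeasible case, where the returned point minimizes both functions over $D$, with the same value.

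The algorithm therefore produces the same output for $F_S$, and it fails by Proposition 1. A union bound in (12), averaged over the random bits, proves (11). ■

When $\theta k$ is an integer, (11) implies

$$N+1\ge2^{-k-s-1}(n/k)^{\theta k}. \tag{13}$$

Since $\delta_0$ depends only on $\kappa$, $\rho$ and $\theta$, every fixed ratio below $\kappa$ requires exponentially many calls in $k$ once $n/k$ is large enough, even at a constant tolerance.

## 4. The averaged FW algorithm and its multistart version

The basic iteration averages sparse vectors with a constant stepsize. It is the vector form of the block FW step of [1]. We also record the variance of the averaged vectors, which will pay for a final rounding. The resulting merit function is related to the Boolean relaxation in [15].

Fix $\gamma\in(0,1/\kappa)$ and put

$$\nu=\frac{1-\kappa\gamma}{1-\gamma}\in(0,1),\qquad\kappa'=\frac\kappa\nu,\qquad N=\Big\lceil\frac1\gamma\log\frac1\delta\Big\rceil .$$

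### 4.1 *Averaged FW (AFW) algorithm*

The input is a closed set $\mathcal A$ of $k$-sparse vectors with $0\in\mathcal A$.

(1) Set $x^0=0$ and $\sigma^0=0$.

(2) For $t=0,\dots,N-1$, choose
$$y^t\in\arg\min_{y\in\mathcal A}\ \nabla f(x^t)^{\mathrm T}(y-x^t)+\tfrac12\|y-x^t\|^2$$
and set
$$x^{t+1}=(1-\gamma)x^t+\gamma y^t,\qquad\sigma^{t+1}=(1-\gamma)\sigma^t+\gamma(1-\gamma)\|y^t-x^t\|^2.$$

(3) Return $x^N$ and the merit value $\Phi^N$, where $\Phi^t=f(x^t)+\nu\sigma^t/2$.

Let $Y^0=0$, and let $Y^{t+1}$ equal $y^t$ with probability $\gamma$ and $Y^t$ otherwise. Then $Y^t\in\mathcal A$, $EY^t=x^t$ and $\operatorname{Var}Y^t=\sigma^t$.

**Proposition 3** *If $\mathcal A$ contains a best $k$-sparse point $y^\star$, then $\Phi^N\le f_k+\delta(f(0)-f_k)$.*

*Proof* Since $\kappa\gamma+\nu(1-\gamma)=1$, the upper bound in (2) gives

$$\Phi^{t+1}\le(1-\gamma)\Phi^t+\gamma\Big[f(x^t)+\nabla f(x^t)^{\mathrm T}(y^t-x^t)+\tfrac12\|y^t-x^t\|^2\Big].$$

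The bracket does not decrease when $y^t$ is replaced by $y^\star$. It is then at most $f_k$, by the lower bound in (2). Hence $\Phi^N-f_k\le(1-\gamma)^N(f(0)-f_k)$. ■

For disjoint index sets $W$ and $J$, let

$$\mathcal A(W,J)=\{y:\|y\|_0\le k,\ \ |y_i|\ge|y_p|\ \text{ for all }i\in J,\ p\notin W\cup J\}.$$

Step 2 projects $x^t-\nabla f(x^t)$ onto this set, which takes polynomial time. One candidate keeps the $k$ largest components in $W\cup J$. For each $m\le k-|J|$, another candidate uses $J$, the $m$ largest components outside $W\cup J$, and up to $k-|J|-m$ largest components in $W$. It clips the outside components to magnitude at most $\tau$ and raises those in $J$ to magnitude at least $\tau$. The best $\tau\ge0$ minimizes a convex piecewise quadratic function of one variable.

### 4.2 *Multistart AFW (MS-AFW) algorithm*

The parameters are integers $0\le j\le k$ and $q\ge1$.

(1) Set $W_0=\emptyset$.

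(2) For $l=1,\dots,q$, run AFW on $\mathcal A(W_{l-1},J)$ for every $j$-set $J$ disjoint from $W_{l-1}$. Let $J_l$ give the least merit value, let $\bar x^l$ be the point returned for it, and set $W_l=W_{l-1}\cup J_l$.

(3) Put $\bar x=\frac1q\sum_l\bar x^l$ and return $\hat x=H_s(\bar x-\nabla f(\bar x)/\kappa)$.

The analysis combines unbiased random rounding, as in [18], with the minimax concave penalty of [20].

**Proposition 4** *Let $\theta=j/k$. MS-AFW returns an $(s,\delta)$-solution whenever*

$$s\ge qj+\kappa'(1-\theta)\Big(k-j+\frac jq\Big). \tag{14}$$

*Proof* In round $l$, one of the sets $J$ indexes the $j$ largest components of $y^\star$ outside $W_{l-1}$, and then $y^\star\in\mathcal A(W_{l-1},J)$. So every selected run satisfies the bound of Proposition 3.

Choose $l$ uniformly at random, and let $Y$ be the random vector $Y^N$ of the run selected in round $l$. Then $EY=\bar x$. Since $f-\frac\nu2\|\cdot\|^2$ is convex,

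$$f(\bar x)+\frac\nu2\operatorname{Var}Y\le f_k+\delta(f(0)-f_k). \tag{15}$$

The point $\hat x$ minimizes, over the $s$-sparse vectors, the upper bound on $f$ given by (2) at $\bar x$.

Put $W=W_q$ and $t=s-qj$. If $\bar x$ has at most $t$ non-zero components outside $W$, it is $s$-sparse, so $f(\hat x)\le f(\bar x)$ and we are done. This always happens when $j=k$.

Otherwise $t>0$, and there is an $a>0$ for which the numbers $p_i=\min\{1,|\bar x_i|/a\}$, $i\notin W$, sum to $t$. Put $p_i=1$ on $W$. By (5), some random set of size at most $s$ has marginals $p_i$. Placing the values $\bar x_i/p_i$ on this set gives an $s$-sparse random vector with mean $\bar x$ and variance

$$\mathcal E=\sum_{i\notin W}|\bar x_i|\,(a-|\bar x_i|)_+ .$$

Thus $f(\hat x)\le f(\bar x)+\kappa\mathcal E/2$. In view of (15), it remains to prove that $\kappa'\mathcal E\le\operatorname{Var}Y$.

Let $b=\kappa'a$, and define $h(u)=2b|u|-u^2$ for $|u|\le b$ and $h(u)=b^2$ otherwise. Since $\kappa'\ge1$,

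$$\kappa'|\bar x_i|(a-|\bar x_i|)_++\kappa'a^2p_i\le h(\bar x_i),\qquad i\notin W.$$

The function $h(u)+u^2$ is convex, so $h(\bar x_i)\le Eh(Y_i)+\operatorname{Var}Y_i$. Let $m$ be the number of non-zero components of $Y$ outside $W$, and let $\tau=\max_{i\notin W}|Y_i|$. Summing over $i\notin W$ gives

$$\kappa'\mathcal E+\kappa'a^2t\le E[m\,h(\tau)]+\sum_{i\notin W}\operatorname{Var}Y_i. \tag{16}$$

We have $|Y_i|\ge\tau$ on $J_l$, and in particular $m\le k-j$. Put $z_i=P(Y_i\ne0)$ and $e_l=\sum_{i\in J_l}z_i\in[0,j]$. By the Cauchy–Schwarz inequality, $\operatorname{Var}Y_i\ge(1-z_i)EY_i^2$. Hence

$$\sum_{i\in W}\operatorname{Var}Y_i\ge E[(j-e_l)\tau^2]. \tag{17}$$

For $m>0$, maximization over $\tau$ gives

$$m\,h(\tau)-(j-e_l)\tau^2\le\frac{b^2m^2}{m+j-e_l}\le\frac{b^2m(m+e_l)}{m+j}\le b^2(1-\theta)(m+e_l).$$

The middle inequality is equivalent to $e_l(j-e_l)\ge0$. The final bound also holds when $m=0$.

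Finally, $Ee_l=\frac1q\sum_{i\in W}z_i\le(k-Em)/q$, so that $E(m+e_l)\le k-j+j/q$. Combining these estimates with (16), (17) and (14), we obtain

$$\kappa'\mathcal E+\kappa'a^2t-\operatorname{Var}Y\le b^2(1-\theta)\Big(k-j+\frac jq\Big)\le\kappa'a^2t. \qquad■$$

**Corollary 1** *Let $f$ satisfy (2).*

*(i) If $s>\kappa k$, an $(s,\delta)$-solution is found with at most $2+\frac{\kappa s}{s-\kappa k}\log\frac1\delta$ first-order calls.*

*(ii) If $s\le\kappa k$, one is found with $O\big(\kappa^{5/2}\binom nj\log\frac2\delta\big)$ calls, where*

$$j=\min\{k,\lceil(\theta^*(s/k)+2\kappa^{-1/3})k\rceil\}.$$

*Both algorithms are deterministic and use polynomially many arithmetic operations per call.*

*Proof* (i) Take $j=0$, $q=1$ and $\nu=\kappa k/s$. Then $\kappa'=s/k$ and $1/\gamma=(\kappa-\nu)/(1-\nu)\le\kappa s/(s-\kappa k)$.

(ii) Take $\gamma=\kappa^{-2}$, so that $\kappa'=\kappa+1$. If $j=k$, take $q=1$. Otherwise let $u=1-j/k$ and $q=\lceil\sqrt{\kappa u}\rceil$. The right-hand side of (14), divided by $k$, is at most

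$$\kappa u^2+2\sqrt{\kappa u}+2\le\kappa u^2+\kappa^{2/3}u+3\kappa^{1/3}\le\kappa(u+2\kappa^{-1/3})^2 .$$

This is at most $s/k$, because $\theta^*(\rho)\ge1-\sqrt{\rho/\kappa}$ for $1\le\rho\le\kappa$. ■

The proofs in this section use (2) only for pairs whose supports together contain at most $qNk+s$ indices. They therefore also apply to underdetermined least squares under restricted eigenvalue bounds of that order.

## 5. An elimination algorithm with the optimal exponent

We now match Proposition 2 when $s=rk$ for an integer $r$. The algorithm keeps a list of $k$-sparse candidates and evaluates $f$ at averages of $r$ of them. Each evaluation contributes to lower bounds for many candidates at once.

Throughout this section, constants may depend on $k$, $r$, $\kappa$ and $\delta$, but not on $n$. We put $j=\max\{0,\lceil k\theta^*(r)\rceil\}$ and $\theta=j/k$.

Let $G=\|H_k(\nabla f(0))\|$. If $G=0$, the origin is optimal. Otherwise we replace $f(x)$ by $f(Gx)/G^2$ and so assume $G=1$. Then (2) gives $f(0)-f_k\ge1/(2\kappa)$. A best $k$-sparse point $y^\star$ minimizes $f$ on a coordinate subspace of dimension $k$, and strong convexity gives $\|y^\star\|\le1$.

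Put $\eta=\delta/(6\kappa)$. Choose a finite set $\Lambda\subset[-1,1]\setminus\{0\}$ such that every point of $[-1,1]$ is within $\sqrt{2\eta/(\kappa k)}$ of $\Lambda$. Let $\mathcal Y$ consist of the vectors with exactly $k$ non-zero components, all in $\Lambda$. Rounding $y^\star$ within its subspace gives a point $y^\circ\in\mathcal Y$ with

$$f(y^\circ)\le f_k+\eta. \tag{18}$$

If $j=k$, it suffices to evaluate $f$ on all of $\mathcal Y$, which takes $O(n^k)$ calls. From now on $j<k$, and hence $r\ge2$.

Fix $\varepsilon\in(0,1)$. We call a non-empty subset of $\mathcal Y$ a *cell* if every coordinate is either constant on it or non-zero on at most a fraction $\varepsilon$ of it. The following decomposition is an elementary relative of the spread families used in [2].

**Proposition 5** *Every non-empty subset of $\mathcal Y$ can be partitioned into $O((\log n)^k)$ cells, with a constant that also depends on $\varepsilon$.*

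*Proof* While a part is not a cell, split it according to the value of a coordinate that violates the definition. A path in the resulting tree has at most $k$ branches with a non-zero value. Each zero branch keeps less than a fraction $1-\varepsilon$ of the part. So the depth is at most $D=k+\varepsilon^{-1}\log|\mathcal Y|=O(\log n)$. A leaf is determined by the positions and values of the non-zero branches on its path. There are therefore at most $(1+D|\Lambda|)^k$ leaves. ■

Let $\mathcal C$ be a cell. For every $j$-set $J$ and every assignment of non-zero values to $J$, use Proposition 5 to partition the members of $\mathcal C$ having these values into *subcells*. Consider the following experiment.

- Draw $Y$ uniformly from $\mathcal C$, and draw a uniform $j$-subset $J$ of its support.
- Let $Z$ record $J$, $Y_J$ and the subcell containing $Y$. Given $Z$, the vector $Y$ is uniform on that subcell.
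- Draw $Y^{(1)}$ uniformly from the same subcell, and $Y^{(2)},\dots,Y^{(r)}$ uniformly from $\mathcal C$, using fresh randomness.
- Put $X=\frac1r\sum_lY^{(l)}$.

The vectors $Y^{(1)},\dots,Y^{(r)}$ are independent and uniform on $\mathcal C$, and $X$ is $rk$-sparse. The variable $Z$ takes $O(n^j(\log n)^k)$ values.

On functions of $Y$, with inner product $\langle\xi,\zeta\rangle=E\xi\zeta$, define

$$K\xi=E\big[E[\xi\mid Z]\mid Y\big].$$

This operator is self-adjoint with spectrum in $[0,1]$. We put $\varphi(\lambda)=(1-\lambda)^2/(r-\lambda^2)$.

**Proposition 6** *There is a constant $C$, depending only on $r$, such that*

$$\sum_{i=1}^n\langle Y_i,\varphi(K)Y_i\rangle\le\varphi(\theta)\operatorname{Var}Y+Ck\sqrt\varepsilon .$$

*Proof* Coordinates that are constant on $\mathcal C$ contribute zero, because $\varphi(1)=0$. Fix any other coordinate $i$. Let $B$ be the event that it is constant on the subcell recorded by $Z$, and put

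$$K_i\xi=E\big[\mathbf 1_B\,E[\xi\mid Z]\mid Y\big].$$

The operator $K_i$ is self-adjoint with spectrum in $[0,1]$, and it preserves non-negativity of functions. It commutes with multiplication by any function of $Y_i$, since $Z$ determines $Y_i$ on $B$. The event $i\in J$ implies $B$, so pointwise

$$\theta|Y_i|\le K_i|Y_i|=P(B\mid Y)\,|Y_i|\le|Y_i|. \tag{19}$$

The concave quadratic $\varphi(\theta)(r-\lambda^2)-(1-\lambda)^2$ vanishes at $\theta$ and is positive at $1$. Its other root $\lambda_2$ thus exceeds $1$, and

$$\varphi(\theta)-\varphi(\lambda)=(1+\varphi(\theta))\,\frac{(\lambda-\theta)(\lambda_2-\lambda)}{r-\lambda^2}.$$

Since $K_i$ commutes with multiplication by the sign of $Y_i$,

$$\varphi(\theta)EY_i^2-\langle Y_i,\varphi(K_i)Y_i\rangle=(1+\varphi(\theta))\Big\langle(K_i-\theta)|Y_i|,\ (r-K_i^2)^{-1}(\lambda_2-K_i)|Y_i|\Big\rangle\ge0 .$$

The inequality follows from (19), because $(r-K_i^2)^{-1}=\sum_{p\ge0}r^{-p-1}K_i^{2p}$ preserves non-negativity.

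It remains to replace $K_i$ by $K$. Let $\mathcal H$ be the space of functions that vanish wherever $Y_i=0$. It contains $Y_i$ and is invariant under $K_i$. Outside $B$ we have $P(Y_i\ne0\mid Z)\le\varepsilon$. For $\xi\in\mathcal H$, the Cauchy–Schwarz inequality then gives

$$\|(K-K_i)\xi\|^2\le E\big[\mathbf 1_{B^c}E[\xi\mid Z]^2\big]\le\varepsilon\|\xi\|^2 .$$

By telescoping, $\|(K^p-K_i^p)\xi\|\le p\sqrt\varepsilon\|\xi\|$. The power series of $\varphi$ converges for $|\lambda|<\sqrt r$, and $\sqrt r>1$. Hence

$$\langle Y_i,\varphi(K)Y_i\rangle\le(\varphi(\theta)+C_1\sqrt\varepsilon)\,EY_i^2,$$

with $C_1$ depending only on $r$.

Since $\mathcal C$ is a cell, $P(Y_i\ne0)\le\varepsilon$, so $EY_i^2\le\operatorname{Var}Y_i+\varepsilon EY_i^2$. We sum over $i$ and use $\|Y\|^2\le k$ and $\varphi(\theta)\le1$. ■

Let $g=f-\frac12\|\cdot\|^2$. Averaging the inequality of Proposition A1(ii) over any finitely supported distribution $\pi$ of points $x$ gives

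$$f(y)\ge\ell(y,\pi):=\tfrac12\|y\|^2+E_\pi\big[g(x)+\nabla g(x)^{\mathrm T}(y-x)\big]+\frac{\operatorname{Var}_\pi\nabla g(x)}{2\beta}. \tag{20}$$

This bound can be computed from oracle answers on the support of $\pi$. The algorithm uses it with a constant sample size $M\ge2$.

### 5.1 *Elimination algorithm*

(1) Set $\mathcal S=\mathcal Y$.

(2) Partition $\mathcal S$ into cells. For each cell and each possible value $z$ of $Z$, draw $M$ independent copies of $X$ conditional on $Z=z$, and call the oracle at them. Let $\hat x$ be the best point evaluated so far.

(3) For each $y\in\mathcal S$, let $\pi_y$ be the following distribution, formed within the cell of $y$: draw $Z$ conditional on $Y=y$, then choose one of its $M$ points uniformly. Delete $y$ from $\mathcal S$ if $\ell(y,\pi_y)\ge f(\hat x)-2\eta$.

(4) If $\mathcal S$ is empty, return $\hat x$. Otherwise go to Step 2.

**Proposition 7** *For sufficiently small $\varepsilon$ and sufficiently large $M$, independent of $n$, the elimination algorithm returns an $(rk,\delta)$-solution. Its expected number of oracle calls is $O(n^j(\log n)^{2k+1})$.*

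*Proof* At termination, $y^\circ$ has been deleted. By (18) and (20),

$$f(\hat x)\le f_k+3\eta\le f_k+\delta(f(0)-f_k).$$

We show that each pass deletes a constant fraction of every cell in expectation. Fix a cell, consider the experiment above, and put $v=\nabla g(X)$.

For each $y$, expectations under $\pi_y$ are unbiased estimates of expectations conditional on $Y=y$. The mean of $\nabla g$ under $\pi_y$ is an average of $M$ independent vectors. By Jensen's inequality, each has variance at most $\operatorname{Var}(v\mid Y=y)$. Hence

$$E\operatorname{Var}_{\pi_y}\nabla g\ge(1-1/M)\operatorname{Var}(v\mid Y=y).$$

Put $\beta'=\beta/(1-1/M)$. Using $E\|Y\|^2-E\|X\|^2=(1-1/r)\operatorname{Var}Y$, we obtain

$$E\ell(Y,\pi_Y)\ge Ef(X)+\frac12\Big(1-\frac1r\Big)\operatorname{Var}Y+E\,v^{\mathrm T}(Y-X)+\frac{E\operatorname{Var}(v\mid Y)}{2\beta'}. \tag{21}$$

Let $u(y)=E[v\mid Y^{(1)}=y]-Ev$. Then $E[v\mid Y]-Ev=Ku$, componentwise. By symmetry, $Ev^{\mathrm T}X=Ev^{\mathrm T}Y^{(1)}$, and so

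$$E\,v^{\mathrm T}(Y-X)=-\sum_i\langle u_i,(1-K)Y_i\rangle .$$

The vectors $u(Y^{(l)})$ are the projections of $v-Ev$ onto $r$ mutually orthogonal subspaces. Therefore $\operatorname{Var}v\ge r\sum_i\|u_i\|^2$, and

$$E\operatorname{Var}(v\mid Y)=\operatorname{Var}v-\sum_i\|Ku_i\|^2\ge\sum_i\langle u_i,(r-K^2)u_i\rangle .$$

Minimizing over $u$, we find that the last two terms of (21) sum to at least

$$-\frac{\beta'}2\sum_i\langle Y_i,\varphi(K)Y_i\rangle .$$

By (6) and (7), the condition $\theta\ge\theta^*(r)$ is equivalent to $\beta\varphi(\theta)\le1-1/r$. Proposition 6 and the bound $\operatorname{Var}Y\le k$ now give

$$E\ell(Y,\pi_Y)\ge Ef(X)-O(\sqrt\varepsilon+1/M)\ge Ef(X)-\eta$$

for suitable $\varepsilon$ and $M$. The point $\hat x$ is at least as good as every sampled point, so $Ef(X)\ge Ef(\hat x)$. Thus $\ell(Y,\pi_Y)-f(\hat x)$ has mean at least $-\eta$.

Since $G=1$, (2) gives $f(Y)\le f(0)+\sqrt k+\kappa k/2$ and $f(\hat x)\ge f(0)-r/2$. By (20), the difference $\ell(Y,\pi_Y)-f(\hat x)$ is therefore at most $C_0=\sqrt k+(\kappa k+r)/2$. It follows that this difference is at least $-2\eta$ with probability at least $p=\eta/(C_0+2\eta)$.

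After $t$ passes we have $E|\mathcal S|\le(1-p)^t|\mathcal Y|$, so the expected number of passes is $O(\log n)$. Each pass treats $O((\log n)^k)$ cells and makes $O(n^j(\log n)^k)$ calls for each. ■

We can now state the main result.

**Theorem 1** *Fix $\kappa>1$ and integers $k,r\ge1$, and let*

$$d=\max\left\{0,\left\lceil k\,\frac{\sqrt{\kappa r}-r}{\sqrt{\kappa r}-1}\right\rceil\right\}.$$

*Let $\mathcal N(n)$ be the least number of calls with which a randomized algorithm finds an $(rk,\delta)$-solution with probability at least $1/2$, for every $f$ satisfying (2). For every sufficiently small fixed $\delta>0$ there are $C_1,C_2>0$ such that, for all large $n$,*

$$C_1n^d\le\mathcal N(n)+1\le C_2\,n^d(\log n)^{2k+1}.$$

*This holds both for the first-order oracle and for the convex programming oracle.*

*Proof* For the upper bound, stop the elimination algorithm after twice the bound of Proposition 7, or enumerate $\mathcal Y$ if $d=k$. The lower bound is trivial for $d=0$. For $d\ge1$, apply Proposition 2 with any $\theta$ satisfying $(d-1)/k<\theta<\theta^*(r)$. ■

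For example, let $\kappa=100$ and $r=25$. Guessing part of the support and rounding the rest, which is MS-AFW with $q=1$, requires $j>75k/99$ in (14). The optimal exponent is $\lceil25k/49\rceil$.

## 6. Explicitly given functions

The threshold $\kappa$ persists when the algorithm receives a complete description of $f$. In this section $k$ is part of the input, and $1\le\rho<\kappa$ are fixed rational numbers.

### 6.1 *Functions given by a program*

We use list decoding to turn the oracle bound into a complexity bound, following the idea of Dobzinski and Vondrák [4].

**Proposition 8** *There is a $\delta>0$ with the following property. Suppose that a randomized polynomial-time algorithm finds a $(\lfloor\rho k\rfloor,\delta)$-solution with probability at least $1/2$ whenever $f$ satisfies (2) and is given by a polynomial-time program evaluating $f$ and $\nabla f$ at rational points. Then NP = RP.*

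*Proof* Fix a rational $\theta\in(0,\theta^*(\rho))$, and take $\delta=\delta_0$ from (8). Consider a Boolean formula in $m$ variables with at most one satisfying assignment. Choose $k=O(m)$ such that $k>8\rho m/\theta^3$ and $s=\rho k$ is an integer. Choose a prime $p\in[s,2s]$, and index the $n=kp$ coordinates by $\{1,\dots,k\}\times\mathbb F_p$.

View an assignment as the coefficient list of a polynomial over $\mathbb F_p$ of degree less than $m$. Its graph over $\{1,\dots,k\}$ is a $k$-set. Let $f=F_S$ if $S$ is the graph of the satisfying assignment, and let $f=F_0$ if there is none.

To evaluate $f$ at $x$, compute $v(x)$ and the set $U=\{i:v_i(x)\ge c\theta/2\}$. We have $|U|\le2s/\theta$. If $x$ reveals $S$, then

$$|S\cap U|\ge\theta k/2>\sqrt{m|U|}.$$

By Proposition A2, we can list all polynomials of degree less than $m$ whose graphs meet $U$ this often, and test whether one encodes a satisfying assignment. If one does, we know $S$ and evaluate $F_S$. Otherwise $f=F_0$ near $x$. In either case the value and gradient come from a rational convex quadratic program, so the evaluation takes polynomial time.

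Run the assumed algorithm on this program, within its time bound. If the formula is satisfiable, then with probability at least $1/2$ the output reveals $S$, by Proposition 1. The same decoding then recovers the assignment, and Proposition A3 applies. ■

### 6.2 *Quadratic functions*

The experiments in [17] concern a single quadratic constraint. In this case we obtain the exact threshold under the small-set expansion hypothesis, which is recalled in the appendix. Its use for sparse least squares is also the basis of [8].

**Proposition 9** *Let $0<\delta<1-\rho/\kappa$. Under the small-set expansion hypothesis, finding a $(\lfloor\rho k\rfloor,\delta)$-solution is NP-hard for quadratic functions satisfying (2).*

*Proof* Let $A$ and $k\ge2$ be an instance of the hypothesis with a small parameter $\eta$, and put $s=\lfloor\rho k\rfloor$. Since $\|A\|\le1$, the function

$$f(x)=\tfrac\kappa2\|x\|^2-\tfrac\beta2\|Ax\|^2-\sum_ix_i$$

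satisfies (2). In case (a) we have $\|A\mathbf 1_S\|\ge(1-\eta)\sqrt k$, and so

$$f_k\le-(\tfrac12-\beta\eta)k. \tag{22}$$

Consider case (b). If $|U|\le tk$ with $t\ge1$, then $\mathbf 1_U^{\mathrm T}A\mathbf 1_U\le2t^2\eta k$. This follows by enlarging $U$ to size $k$, or by averaging over its $k$-subsets.

Let $|T|\le s$ and $w=A\mathbf 1_T\in[0,1]^n$. The set $U=T\cup\{i:w_i\ge\eta^{1/3}\}$ has at most $2\kappa\eta^{-1/3}k$ elements. Therefore

$$\|A\mathbf 1_T\|^2\le\eta^{1/3}s+\mathbf 1_U^{\mathrm T}A\mathbf 1_U\le9\kappa^2\eta^{1/3}k .$$

Let $x$ be supported on $T$ with $f(x)\le0$. Then $\|x\|\le2\sqrt s$. Write $x=x'+x''$, where $x''$ contains the components of absolute value above $\eta^{-1/12}$. We have

$$\|x''\|_1\le4\eta^{1/12}s,\qquad\|Ax'\|\le\eta^{-1/12}\|A\mathbf 1_T\|\le3\kappa\eta^{1/12}\sqrt k .$$

Thus $\|Ax\|^2\le\|x''\|^2+O(\eta^{1/12})k$, with a constant depending only on $\kappa$, and

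$$f(x)\ge\tfrac\kappa2\|x'\|^2-\sum_ix_i'-O(\eta^{1/12})k\ge-\Big(\frac{\rho}{2\kappa}+O(\eta^{1/12})\Big)k. \tag{23}$$

The final bound is trivial when $f(x)>0$. Since $1-\delta>\rho/\kappa$, (22) and (23) show that, for small $\eta$, the value of an $(s,\delta)$-solution distinguishes the two cases. ■

## 7. Conclusions and future work

Under a smooth, strongly convex constraint, the threshold for polynomial-time approximation of the minimum zero-norm, in the bicriteria sense (3) and with oracle access, is exactly the condition number. Below it, for fixed $k$ and integer ratios, the exponent of the number of oracle calls is given by (4). Solving arbitrary convex subproblems does not improve this exponent over evaluating gradients.

Three limitations remain. First, the elimination algorithm stores about $n^k$ candidates, so it is optimal in oracle calls but not in running time. MS-AFW is efficient in both, with a somewhat larger exponent. Second, for non-integer ratios we have the bounds of Proposition 2 and Corollary 1, but not the exact exponent. Third, for quadratic functions the hardness result is conditional and concerns only the polynomial threshold. Closing these gaps is left for future work.

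## References

[1] Z. Allen-Zhu, E. Hazan, W. Hu, and Y. Li, *Linear convergence of a Frank–Wolfe type algorithm over trace-norm balls*, Advances in Neural Information Processing Systems 30, 2017.

[2] R. Alweiss, S. Lovett, K. Wu, and J. Zhang, *Improved bounds for the sunflower lemma*, Ann. of Math. 194 (2021), pp. 795–815.

[3] K. Axiotis and M. Sviridenko, *Sparse convex optimization via adaptively regularized hard thresholding*, J. Mach. Learn. Res. 22 (2021).

[4] S. Dobzinski and J. Vondrák, *From query complexity to computational complexity*, Proceedings of STOC, 2012.

[5] D. Foster, H. Karloff, and J. Thaler, *Variable selection is hard*, Proceedings of COLT, 2015.

[6] V. Guruswami and M. Sudan, *Improved decoding of Reed–Solomon and algebraic-geometry codes*, IEEE Trans. Inform. Theory 45 (1999), pp. 1757–1767.

[7] P. Jain, A. Tewari, and P. Kar, *On iterative hard thresholding methods for high-dimensional M-estimation*, Advances in Neural Information Processing Systems 27, 2014.

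[8] H. Lin, V. Mirrokni, and D.P. Woodruff, *The condition-number barrier in sparse least squares*, preprint, 2026 (cited from memory; not used in the proofs).

[9] H. Liu and R.F. Barber, *Between hard and soft thresholding: Optimal iterative thresholding algorithms*, Inf. Inference 9 (2020), pp. 899–933.

[10] O.L. Mangasarian, *Machine learning via polyhedral concave minimization*, in *Applied Mathematics and Parallel Computing*, Physica-Verlag, 1996, pp. 175–188.

[11] B.K. Natarajan, *Sparse approximate solutions to linear systems*, SIAM J. Comput. 24 (1995), pp. 227–234.

[12] G.L. Nemhauser and L.A. Wolsey, *Best algorithms for approximating the maximum of a submodular set function*, Math. Oper. Res. 3 (1978), pp. 177–188.

[13] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[14] Y. Nesterov, *Smooth minimization of non-smooth functions*, Math. Program. 103 (2005), pp. 127–152.

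[15] M. Pilanci, M.J. Wainwright, and L. El Ghaoui, *Sparse learning via Boolean relaxations*, Math. Program. 151 (2015), pp. 63–87.

[16] P. Raghavendra and D. Steurer, *Graph expansion and the unique games conjecture*, Proceedings of STOC, 2010.

[17] F. Rinaldi, *Concave programming for finding sparse solutions to problems with convex constraints*, Optim. Methods Softw. (2010), DOI 10.1080/10556788.2010.511668.

[18] S. Shalev-Shwartz, N. Srebro, and T. Zhang, *Trading accuracy for sparsity in optimization problems with sparsity constraints*, SIAM J. Optim. 20 (2010), pp. 2807–2832.

[19] L.G. Valiant and V.V. Vazirani, *NP is as easy as detecting unique solutions*, Theoret. Comput. Sci. 47 (1986), pp. 85–93.

[20] C.-H. Zhang, *Nearly unbiased variable selection under minimax concave penalty*, Ann. Statist. 38 (2010), pp. 894–942.

## Appendix: Known results used in the proofs

**Proposition A1** ([14, Theorem 1] and [13, Theorem 2.1.5])

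*(i) For a non-empty compact convex set $V$, the function $x\mapsto\max_{v\in V}\{v^{\mathrm T}x-\|v\|^2/(2\beta)\}$ is convex. Its gradient is the unique maximizer and is $\beta$-Lipschitz.*

*(ii) If $f$ satisfies (2) and $g=f-\frac12\|\cdot\|^2$, then for all $x,y$,*

$$g(y)\ge g(x)+\nabla g(x)^{\mathrm T}(y-x)+\frac{\|\nabla g(y)-\nabla g(x)\|^2}{2\beta}.$$

**Proposition A2** [6] *Given a set $U\subseteq\mathbb F_p^2$ and $1\le m<p$, the polynomials of degree at most $m$ whose graphs contain more than $\sqrt{m|U|}$ points of $U$ can be listed in time polynomial in $p$.*

**Proposition A3** [19] *If a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every Boolean formula that has exactly one, then NP = RP.*

**Small-set expansion hypothesis** [16] For every $\eta>0$ there is a $\zeta>0$ for which the following problem is NP-hard. Given the normalized adjacency matrix $A$ of a regular graph on $n$ vertices, with $k=\zeta n$, distinguish between two cases:

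(a) some $k$-set $S$ satisfies $\mathbf 1_S^{\mathrm T}A\mathbf 1_S\ge(1-\eta)k$;

(b) every $k$-set $S$ satisfies $\mathbf 1_S^{\mathrm T}A\mathbf 1_S\le\eta k$.

This hypothesis is used only in Proposition 9.
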